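\documentclass[11pt]{article}
\usepackage[hmargin=1in,vmargin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\T{\mathbb T}
\def\eps{\varepsilon}

\title{An elementary proof of the algorithmic hardness threshold\\ for continuous random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry and Maillard showed that the continuous random energy model has an explicit algorithmic threshold $x_*$. States of value at least $xN$ can be found in linear time when $x<x_*$, and require exponentially many queries when $x>x_*$.

We give a short, self-contained proof, whose only Gaussian input is the tail of a single normal variable. Below the threshold, we analyse a depth-first search by counting the vertices on its stack. This needs no Gaussian comparison or concentration theorem, and no result on the maximum of a branching random walk. Above the threshold, we run the algorithm on a resampled landscape in which there is nothing to find. This makes it unnecessary to track what the algorithm has learned. The proof also gives an exponentially small failure probability for the search, and extends to covariance functions with no regularity.
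\end{abstract}

\section{Introduction}

Let $\T_N$ be the binary tree with generations $V_i=\{0,1\}^i$, $0\le i\le N$. We write $|v|$ for the generation of $v$, and $u<v$ when $v$ is a strict descendant of $u$. Fix a non-decreasing function $A:[0,1]\to[0,1]$ with $A(0)=0$ and $A(1)=1$. Give the edges independent centred Gaussian weights, of variance $N(A(i/N)-A((i-1)/N))$ between generations $i-1$ and $i$, and let $X_v$ be the total weight of the path from the root to $v$. Thus $\E[X_vX_w]=NA(|v\wedge w|/N)$, where $v\wedge w$ is the last common ancestor of $v$ and $w$. The values on the leaves $V_N$ form the \emph{continuous random energy model} (CREM) of Bovier and Kurkova \cite{BK}.

We use the query model of \cite{ABM}. Let $U=(U_1,U_2,\ldots)$ be iid uniform variables on $[0,1]$, independent of $X$. An \emph{algorithm} is a sequence of vertices $v(1),v(2),\ldots$ of $\T_N$, its \emph{queries}, in which $v(n+1)$ is a measurable function of
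\[
v(1),\ldots,v(n),\qquad X_{v(1)},\ldots,X_{v(n)},\qquad U_1,\ldots,U_{n+1}.
\]
The time it takes to reach level $x$ is
\[
\tau_x=\inf\{n\ge1: v(n)\in V_N\text{ and }X_{v(n)}\ge xN\}.
\]
We prove the following result, which is Theorem~1.1 of Addario-Berry and Maillard \cite{ABM} with a rate added to its first part.

\begin{theorem}\label{th:main}
Assume that $A(t)=\int_0^ta(s)\,ds$ for a Riemann-integrable function $a:[0,1]\to[0,\infty)$, and put
\[
\beta=\sqrt{2\log2},\qquad x_*=\beta\int_0^1\sqrt{a(t)}\,dt.
\]
\begin{enumerate}
\item If $x<x_*$, there are $C,c>0$ such that for all large $N$, some algorithm stops at a leaf $v$ within time $CN$ and satisfies $\P(X_v\ge xN)\ge1-e^{-cN}$.
\item If $x>x_*$, there is $\gamma=\gamma(A,x)>0$ such that for all large $N$, every algorithm satisfies
\[
\P(\tau_x>n)\ge(1-e^{-\gamma N})^n\qquad\text{for all }n\ge0.
\]
That is, $\tau_x$ stochastically dominates a geometric variable with parameter $e^{-\gamma N}$.
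\end{enumerate}
\end{theorem}

\subsection{Discussion - reading $x_*$ off a single block}\label{sec:blocks}

Both parts are proved by cutting the tree at generations $0\le t_0<t_1<\cdots<t_K=N$. For $1\le k\le K$, write
\[
m_k=t_k-t_{k-1},\qquad I_k=\Big[\frac{t_{k-1}}N,\frac{t_k}N\Big],\qquad \sigma_k=\Big(\frac{A(t_k/N)-A(t_{k-1}/N)}{|I_k|}\Big)^{1/2}.
\]
Since $\sigma_k^2$ is the average of $a$ over $I_k$, the Cauchy--Schwarz inequality and the bound by the supremum give
\begin{equation}\label{eq:sandwich}
\int_{I_k}\sqrt a\ \le\ \frac{\sigma_km_k}N\ \le\ |I_k|\sup_{I_k}\sqrt a.
\end{equation}

For $u\in V_{t_{k-1}}$, the \emph{block} of $X$ at $u$ is the vector
\[
B_u=(X_v-X_u:\ v>u,\ |v|\le t_k).
\]
The \emph{exits} of $u$ are its $2^{m_k}$ descendants in generation $t_k$. Distinct blocks involve disjoint sets of edges, so they are independent. If $v$ is an exit of $u$, then $X_v-X_u$ has the law of $\sigma_k\sqrt{m_k}\,Z$, with $Z$ standard normal. Hence, for $\theta>0$,
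\begin{equation}\label{eq:exit}
\P(X_v-X_u>\theta\sigma_km_k)\ \le\ \P(Z>\theta\sqrt{m_k})\ \le\ \P(X_v-X_u\ge\theta\sigma_km_k).
\end{equation}
These are equalities unless $\sigma_k=0$, in which case they read $0\le\P(Z>\theta\sqrt{m_k})\le1$. Finally, the tail bounds $(2\pi)^{-1/2}e^{-(y+1)^2/2}\le\P(Z>y)\le e^{-y^2/2}$, valid for $y\ge0$, give
\begin{equation}\label{eq:tail}
\frac{e^{(\beta^2-\theta^2)m/2-\theta\sqrt m}}{\sqrt{2\pi e}}\ \le\ 2^m\,\P(Z>\theta\sqrt m)\ \le\ e^{(\beta^2-\theta^2)m/2}.
\end{equation}

So the expected number of exits that gain $\theta\sigma_km_k$ is large for a tall block when $\theta<\beta$, and is exponentially small in the height when $\theta>\beta$. By \eqref{eq:sandwich}, these gains add up to about $\theta N\int_0^1\sqrt a$, which equals $x_*N$ at $\theta=\beta$. We use blocks of constant height for the first part of the theorem, and blocks of height proportional to $N$ for the second.

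\subsection{Discussion - earlier proofs and related algorithms}

The algorithm of \cite{ABM} moves greedily to the best exit of each block. To analyse it, one must estimate the maximum of a correlated Gaussian family. This is done there with the Sudakov--Fernique inequality, the Hammersley--Kingman--Biggins theorem on branching random walks, and the Gaussian Poincar\'e inequality. We instead accept every exit that gains enough, and backtrack when there is none. The analysis then depends only on the \emph{expected number} of acceptable exits, so the correlations inside a block play no role. One price is that our search uses the function $A$, which the greedy search does not.

The ingredients of this argument have a history. Keeping the descendants that gain enough over a fixed number of generations is the embedded branching process of Biggins \cite{Biggins}. Linear-time backtracking on trees with iid costs goes back to Karp and Pearl \cite{KP}. The closest analysis we know is that of Pemantle \cite[Proposition~3.1]{Pemantle}, who treats depth-first search for bounded iid increments by means of the survival probability of a killed branching random walk. We avoid survival probabilities by a counting argument, in the spirit of the one Krivelevich and Sudakov \cite{KS} use to find long paths in random graphs.

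For the lower bound we keep an idea of \cite{ABM}: the path to a high leaf must cross a steep block, and steep blocks are rare (Lemma~\ref{lem:steep} below). The proof in \cite{ABM} then handles adaptivity by revealing a ``chain of spindles'' around each query, enlarging the filtration, and proving a conditional independence statement at each step. We replace this by one coupling, made before the algorithm starts. Comparing two executions that agree until a bad event occurs is a standard device in cryptography; see \cite{BR}.

Later work on the CREM has turned to other questions. Ho \cite{Ho} and Lee and Wu \cite{LW} study sampling from the Gibbs measure, and Ho's hardness result also uses steep increments. Legrand and Maillard \cite{LM} obtain second-order asymptotics for beam search when $a$ is smooth and positive. No result from the papers cited here is used below.

\medskip
\noindent{\bf Overview.}
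Sections~\ref{sec:search} and~\ref{sec:hardness} prove the two parts of Theorem~\ref{th:main}. Section~\ref{sec:weaker} removes the regularity assumption on $A$, and Section~\ref{sec:open} lists two questions.

\section{A linear-time search for $x<x_*$}\label{sec:search}

Choose $\theta\in(0,\beta)$ and $\eps>0$ with $\theta\int_0^1\sqrt a>x+\eps$. By \eqref{eq:tail}, we can fix an integer $m$ such that, with $b=2^m$,
\[
b\,\P(Z>\theta\sqrt m)\ge6.
\]
Let $K=\lfloor(N-\sqrt N)/m\rfloor$ and $t_k=N-(K-k)m$. All blocks then have height $m$, and $\sqrt N\le t_0<\sqrt N+m$. We take $N$ large enough that $K\ge1$ and $2^{t_0}\ge bK$.

An exit $v$ of $u\in V_{t_{k-1}}$ is \emph{open} if $X_v-X_u\ge\theta\sigma_km$. By \eqref{eq:exit}, the expected number of open exits of any given $u$ is at least $6$. The algorithm is as follows.
\begin{itemize}
\item Fix $bK$ \emph{starting vertices} in $V_{t_0}$ and declare them active.
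\item In each step, select a deepest active vertex $u$, breaking ties lexicographically. Query $u$ and its $b$ exits, deactivate $u$, and activate its open exits.
\item As soon as a leaf is activated, output it. If this has not happened after $bK$ steps, the search \emph{fails} and outputs a fixed leaf.
\end{itemize}
There are as many starting vertices as steps, so there is always a vertex to select. Counting a final query at the output, the algorithm makes at most $(b+1)bK+1=O(N)$ queries. With the active vertices kept on a stack, it also performs $O(N)$ operations.

\begin{lemma}\label{lem:search}
The search fails with probability at most $e^{-K}$.
\end{lemma}

The first part of the theorem follows quickly from this lemma.

\begin{proof}[Proof of the first part of Theorem~\ref{th:main}]
If the search succeeds, its output $v$ is reached from a starting vertex $u$ through $K$ open exits. By \eqref{eq:sandwich}, for large $N$,
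\[
X_v-X_u\ \ge\ \theta\sum_{k=1}^K\sigma_km\ \ge\ \theta N\int_{t_0/N}^1\sqrt a\ \ge\ (x+\eps)N.
\]
For each starting vertex $u$, the variable $X_u$ is a centred Gaussian with variance at most $N$, so $\P(X_u<-\eps N)\le e^{-\eps^2N/2}$. Therefore
\[
\P(X_v<xN)\le e^{-K}+bKe^{-\eps^2N/2}.
\]
Since $K\sim N/m$, this is at most $e^{-cN}$ for some $c>0$ and all large $N$.
\end{proof}

To prove the lemma, we show that a failed search activates at most two vertices per step, although each step activates at least six on average.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $\xi_j\in[0,b]$ be the number of vertices activated in step $j$, with $\xi_j=b$ if the search has already stopped. Put $\Xi=\xi_1+\cdots+\xi_{bK}$.

For $k\ge1$, vertices of generation $t_k$ are activated only when a vertex of generation $t_{k-1}$ is selected. By the selection rule, no vertex of generation $t_k$ is active at that moment. So each of the generations $t_1,\ldots,t_K$ holds at most $b$ active vertices at any time. If the search fails, each vertex counted by $\Xi$ is either one of the $bK$ selected vertices, or one of the at most $bK$ vertices of these generations that are still active. Thus failure implies $\Xi\le2bK$.

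The vertex selected in step $j$ is determined by the blocks at the previously selected vertices, and it is not one of those vertices. As the blocks are independent, the conditional mean of $\xi_j$ given those earlier blocks is at least $6$. (This also holds after the search has stopped, since $b\ge6$.) Because $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-\xi_j/b}$ is at most $1-3/b\le e^{-3/b}$. Hence $\E[e^{-\Xi/b}]\le e^{-3K}$, and Markov's inequality gives
\[
\P(\Xi\le2bK)\le e^{2K}e^{-3K}=e^{-K}.\qedhere
\]
\end{proof}

\section{An exponential lower bound for $x>x_*$}\label{sec:hardness}

Choose $\theta>\beta$ with $\theta\int_0^1\sqrt a<x$. We now cut the tree at $t_k=\lfloor kN/K\rfloor$, $0\le k\le K$, where $K$ is a constant given by the next lemma.

A \emph{landscape} is a real function $Y$ on $\T_N$ that vanishes at the root. Its blocks are defined as for $X$. They can be prescribed freely, and they determine $Y$. The block of $Y$ at $u\in V_{t_{k-1}}$ is \emph{steep} if $Y_v-Y_u>\theta\sigma_km_k$ for some exit $v$ of $u$. Let $S$ be the random set of vertices at which the block of $X$ is steep.

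\begin{lemma}\label{lem:steep}
There are $K\ge1$ and $\gamma>0$ such that, for all large $N$:
\begin{enumerate}
\item[(a)] a landscape $Y$ with no steep block has $Y_v<xN$ at every leaf $v$;
\item[(b)] each block of $X$ is steep with probability at most $p:=e^{-\gamma N}/K$.
\end{enumerate}
\end{lemma}

The steep blocks can be repaired in a way that leaves no trace of where they were.

\begin{lemma}\label{lem:repair}
On an extension of the probability space, there is a random landscape $Y$ with no steep block, which has the same block as $X$ at every $u\notin S$, and for which $Y$, $S$ and $U$ are independent.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
Run the algorithm on $Y$ in place of $X$, with the same $U$, and let $w(1),\ldots,w(n)$ be its first $n$ queries. Let $D$ be the set of their strict ancestors in generations $t_0,\ldots,t_{K-1}$. Then $|D|\le Kn$. Moreover $D$ is a function of $(Y,U)$, so it is independent of $S$. The events $\{u\in S\}$ are independent and have probability at most $p$. Conditioning on $D$, we get
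\[
\P(D\cap S=\emptyset)\ \ge\ (1-p)^{Kn}\ \ge\ (1-Kp)^n\ =\ (1-e^{-\gamma N})^n.
\]
When $D\cap S=\emptyset$, the blocks of $X$ and $Y$ agree at every vertex of $D$, so $X_{w(i)}=Y_{w(i)}$ for all $i\le n$. By induction on $i$, the run on $X$ then makes the same $n$ queries and receives the same answers. By Lemma~\ref{lem:steep}(a), no leaf of $Y$ has value at least $xN$. Hence $\tau_x>n$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:steep} and~\ref{lem:repair}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
The function $\sqrt a$ is Riemann-integrable. So we can fix $K$ such that its upper sum is less than $x/\theta$ for every partition of $[0,1]$ with mesh at most $2/K$. For $N\ge2K$ we have $N/(2K)\le m_k\le2N/K$ for all $k$. If $Y$ has no steep block, then by \eqref{eq:sandwich} every leaf $v$ satisfies
\[
Y_v\ \le\ \theta\sum_{k=1}^K\sigma_km_k\ \le\ \theta N\sum_{k=1}^K|I_k|\sup_{I_k}\sqrt a\ <\ xN.
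\]
This is (a). For (b), put $\gamma=(\theta^2-\beta^2)/(8K)$. By \eqref{eq:exit}, \eqref{eq:tail} and a union bound over exits, a block of height $m_k$ is steep with probability at most
\[
e^{-(\theta^2-\beta^2)m_k/2}\le e^{-2\gamma N}.
\]
This is at most $p$ once $e^{\gamma N}\ge K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Let $\mu_u$ be the law of $B_u$ conditioned on not being steep, which is well defined since $p<1$. Sample $B'_u$ from $\mu_u$, independently for different $u$ and independently of $(X,U)$. Let the block of $Y$ at $u$ be $B_u$ if $u\notin S$, and $B'_u$ if $u\in S$. Whether we condition on $u\notin S$ or on $u\in S$, this block has law $\mu_u$, so it is independent of the event $\{u\in S\}$. The pairs $(B_u,B'_u)$ are independent of each other and of $U$. Therefore $Y$, $S$ and $U$ are independent.
\end{proof}

\section{A weaker assumption on the covariance}\label{sec:weaker}

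This section is not needed for Theorem~\ref{th:main}. It shows that the same proof applies to every covariance function.

\begin{theorem}
The conclusions of Theorem~\ref{th:main} hold for every non-decreasing $A$ with $A(0)=0$ and $A(1)=1$, with $a$ taken to be the almost-everywhere derivative of $A$.
\end{theorem}

\begin{proof}
The integral of $a$ over an interval is at most the increment of $A$ on it. So the left inequality in \eqref{eq:sandwich} still holds, and Section~\ref{sec:search} is unchanged.

The right inequality in \eqref{eq:sandwich} and Riemann-integrability were used only to show that $\sum_k\sigma_k|I_k|<x/\theta$ for all partitions of small enough mesh. It therefore suffices to prove that these sums tend to $\int_0^1\sqrt a$ along any sequence of partitions whose mesh tends to $0$. Consider the step functions equal to $\sigma_k$ on the interior of $I_k$. They converge to $\sqrt a$ at every point where $A$ is differentiable, apart from the countably many partition points. Their squares have integral $1$, so they are uniformly integrable, and their integrals converge to $\int_0^1\sqrt a$.
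\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Our constant $\gamma$ is not optimal. A variational formula for the true exponential cost of reaching $x>x_*$ is conjectured in \cite[Section~5]{ABM}. Can a finer way of repairing the landscape give the corresponding lower bound?
\item Suppose that only leaves may be queried. The lower bound still applies, and for $x<x_*$ an algorithm with $N^{2+o(1)}$ queries is sketched in \cite[Section~4]{ABM}. How many queries are needed in this model?
\end{enumerate}

\end{document}
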